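\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\by}{\mathbf y}
\newcommand{\one}{\mathbf 1}

\title{Optimal advertising with carryover, mean field terms\\
and nonconcave rewards:\\
a sharp existence criterion for quadratic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean field advertising model with carryover of Gozzi, Masiero and
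Rosestolato, 2024 (\cite{GMR}). The goodwill is scalar, spending is
unconstrained and has quadratic cost, and the carryover density is square
integrable and of arbitrary sign. The rewards have Lipschitz gradient and satisfy
a time regularity and a coercivity condition, but need not be concave.
We find exactly the kernels for which the planner has an optimal strategy,
adapted to the noise, for all such rewards and all horizons up to a given one.
Leaving aside the case where advertising has no effect, the criterion is that
advertising has an immediate effect and that a goodwill path $x$ never costs
less than $|x|$.
Under this criterion the value function of a single firm is locally $C^{1,1}$ on
the infinite dimensional state space, although the control does not act along the
noise, and every optimal strategy of the planner is a locally Lipschitz feedback.
The criterion holds for explicit families of negative (wear-out) densities.
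It fails for every nonnegative density that acts within the horizon, which is the
case considered in \cite{GMR}. For each such density there are smooth rewards for
which, among strategies adapted to the noise, the planner has no optimum and the
mean field game has no equilibrium.
\end{abstract}

\textbf{Key words}: Mean field control; Optimal advertising; Delay in the
control; Regularization by noise; Optimal feedbacks; Beurling--Deny criterion.

\tableofcontents

\section{Introduction}

In the models that go back to \cite{VW} and \cite{NA}, advertising feeds a stock
of goodwill. If part of its effect arrives with a delay, the state must include
past spending, and the control problem becomes infinite dimensional
(\cite{GM,GMS}). The paper \cite{GMR} adds mean field terms and takes the point of
view of a planner. Its stated aim is to find optimal strategies. It achieves this
when the rewards are linear in the goodwill and the cost is quadratic.

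Here we keep the quadratic cost and allow nonlinear, nonconcave rewards, such as
S-shaped response functions. Without carryover, concavity is not needed. The noise
makes the Hamilton--Jacobi--Bellman (HJB) equation of a single firm uniformly
parabolic, so the firm has a unique optimal feedback. With carryover the noise acts
in one direction of a Hilbert space and the control acts in another.
We ask for which kernels the noise still has this effect.

Earlier work obtains feedbacks in other ways. The approach by backward equations
(\cite{FT}) needs the control to act along the noise, which fails here. The
partial smoothing method (\cite{GM1,GM2}, and \cite{GM3} for running costs that
depend on the state) rests on a smoothing hypothesis for the uncontrolled
transition semigroup. The $C^{1,1}$ estimates of \cite{dFSW}, and their extension
to interacting particles in \cite{dFGSW}, use assumptions of convexity type. Mean
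field problems with delay are solved in special cases in \cite{ANV,RR}, treated
numerically in \cite{FZ}, and studied through viscosity solutions in \cite{SW}.
We know of no earlier characterization of the kernels for which the nonconcave
problem is well posed.

Let $\cC(x)$ be the advertising cost of producing the goodwill path $x$ in the
absence of noise. Our criterion is that advertising has an immediate effect and
\[
\cC(|x|)\le \cC(x)\qquad\text{for all paths }x .
\]
This inequality is the first criterion of Beurling and Deny (\cite{BD}).
Theorem \ref{th:main} shows that the criterion is equivalent to each of the
following properties, when they are required for all shorter horizons and all
rewards satisfying Assumption \ref{as:rew}: the planner has an optimal strategy; a
single firm has a unique optimal strategy; the value function of a single firm is
differentiable in the direction of the control. Strategies are adapted to the
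noise, as in \cite{GMR}.

Both alternatives occur, and the sign of the carryover matters.
The criterion holds for classes of negative densities, which describe advertising
whose effect wears out. For these we obtain local $C^{1,1}$ regularity in all
directions and optimal feedbacks, with no concavity, no smallness of the rewards and
no use of semigroup smoothing. The criterion fails for all the nontrivial
nonnegative densities allowed in \cite{GMR}. For those, the general problem posed
there can have no solution.

The proof of sufficiency uses order. The criterion makes the problem supermodular
in the goodwill path, so optimal paths can be compared. This lattice argument is
due to Topkis (\cite{To}; see \cite{DFFN} for mean field games). The noise gives a
second derivative bound in its own direction, as is classical for degenerate
diffusions (\cite{Kr}). The new step is a Harnack inequality for the mean difference
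of two ordered optimal paths, which carries that one bound to all directions.
For necessity we construct a quadratic running reward under which the final
goodwill responds to the first advertising but not to the first shock. Nearly
optimal firms must then commit themselves before the noise can distinguish them.

The scalar state, the quadratic cost and the absence of constraints are used
throughout. Our counterexamples have unbounded rewards and controls, and we make no
claim about the hypotheses of \cite{GM1,GM2,GM3}.

The plan is the following.
\begin{itemize}
\item Section \ref{s:form} introduces the model and the assumptions.
\item Section \ref{s:main} lifts the problem to a Hilbert space, states the
results and gives examples.
\item Section \ref{s:pos} solves the problem when the criterion holds.
\item Section \ref{s:neg} constructs the counterexamples when it fails.
\end{itemize}

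\section{Formulation of the problem}\label{s:form}

Fix a maximal horizon $T_0>0$ and let $0<T\le T_0$. Let $W$ be a real Brownian
motion. We denote by $\cU$ the space of real square integrable processes on
$[0,T]$ that are progressively measurable for the augmented filtration of $W$.
Given $X(0)\in\R$ and a deterministic history $u|_{[-d,0]}\in L^2$, the goodwill
follows
\begin{equation}\label{eq:state}
dX(s)=\Big[a_0X(s)+a_1\E X(s)+b_0u(s)+\int_{-d}^0b_1(\xi)u(s+\xi)\,d\xi\Big]ds
+\sigma\,dW(s).
\end{equation}
The \emph{planner} maximizes over $u\in\cU$ the functional
\begin{equation}\label{eq:obj}
\begin{split}
\mathcal J(u)=\E\Big[\int_0^Te^{-rs}\big(f(s,X(s),\E X(s))&-\gamma_0u(s)^2
-\gamma_1(\E u(s))^2\big)ds\\
&+e^{-rT}g(X(T),\E X(T))\Big].
\end{split}
\end{equation}
The problem of a \emph{single firm} is the case where $a_1=\gamma_1=0$ and $f,g$ do
not depend on the mean. A control $u\in\cU$ is an \emph{equilibrium} of the mean
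field game if it is optimal when the functions $\E X$ and $\E u$ in
\eqref{eq:state}--\eqref{eq:obj} are frozen at the values generated by $u$.

\begin{assumption}\label{as:dyn}
We have $a_0,a_1,r\in\R$, $\sigma,\gamma_0>0$, $b_0,\gamma_1\ge0$ and
$b_1\in L^2([-d,0];\R)$. The function
\begin{equation}\label{eq:k}
k(s):=b_0+\int_0^{s\wedge d}e^{-a_0\tau}b_1(-\tau)\,d\tau
\end{equation}
is not identically zero on $[0,T_0]$.
\end{assumption}

The last condition says that advertising has some effect before $T_0$.
For $u\in L^2(0,T)$, extended by zero to negative times, set
\[
\mathcal K_au(s):=\int_0^se^{a(s-\tau)}\Big[b_0u(\tau)
+\int_{-d}^0b_1(\xi)u(\tau+\xi)\,d\xi\Big]d\tau .
\]

\begin{assumption}\label{as:rew}
There are $L,\varepsilon_0>0$ and $\ell\in L^1(0,T)$ with the following properties.
\begin{enumerate}
\item The functions $f(s,\cdot,\cdot)$ and $g$ have $L$-Lipschitz gradients. Their
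values and gradients at the origin are bounded by $L$.
\item $|f(s',x,m)-f(s,x,m)|\le(1+x^2+m^2)\int_s^{s'}\ell$ for $s<s'$.
\item For all $\upsilon,z\in L^2(0,T)$, with $m=\mathcal K_{a_0+a_1}z$ and
$x=m+\mathcal K_{a_0}\upsilon$,
\[
\int_0^Te^{-rs}f(s,x,m)\,ds+e^{-rT}g(x(T),m(T))
\le L+(\gamma_0-\varepsilon_0)\int_0^Te^{-rs}(\upsilon^2+z^2)\,ds .
\]
For a single firm this is required only for $z=0$.
\end{enumerate}
\end{assumption}

Item 3 is a coercivity condition. It holds whenever $f$ and $g$ are bounded above by
a multiple of $1+|x|+|m|$, as in \cite{GMR}. No concavity is assumed.

Suppose that $b_0>0$. For every $x\in H^1(0,T)$ there is a unique $u_x\in L^2(0,T)$
with $x(s)=e^{a_0s}x(0)+\mathcal K_{a_0}u_x(s)$, because differentiation gives a
Volterra equation of the second kind. The \emph{cost of the path} $x$ is
\[
\cC_T(x):=\gamma_0\int_0^Te^{-rs}u_x(s)^2\,ds .
\]
Note that $x(0)$ is free. Our criterion is
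\begin{equation}\label{eq:crit}
b_0>0\quad\text{and}\quad\cC_{T_0}(|x|)\le\cC_{T_0}(x)
\quad\text{for all }x\in H^1(0,T_0).\tag{C}
\end{equation}
It implies the same inequality for every $T\le T_0$. Indeed, if $\bar x$ extends $x$
by spending nothing after $T$, then
$\cC_T(|x|)\le\cC_{T_0}(|\bar x|)\le\cC_{T_0}(\bar x)=\cC_T(x)$.

\section{Reformulation in infinite dimension and main results}\label{s:main}

\subsection{The lifted problem and the statements}

Following \cite{VK,GM}, let $H=\R\times L^2(-d,0)$ and $B=(b_0,b_1)\in H$. Define
$A(y_0,y_1)=(a_0y_0+y_1(0),-\dot y_1)$ for $y_1\in H^1(-d,0)$ with $y_1(-d)=0$.
The goodwill of a single firm is the first component of the mild solution of
\begin{equation}\label{eq:lift}
dY(s)=(AY(s)+Bu(s))\,ds+(\sigma,0)\,dW(s).
\end{equation}
The second component at $-\tau$ is the drift that past spending will produce $\tau$
units of time later. The initial data enter \eqref{eq:state} only through the
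initial state $\by=(y_0,y_1)$, and we allow any $\by\in H$.
Let $V(t,\by)$ be the value of the single firm on $[t,T]$, discounted to time $t$,
when $Y(t)=\by$. The formal optimal feedback is
\begin{equation}\label{eq:feed}
u(s)=\frac1{2\gamma_0}\langle\nabla V(s,Y(s)),B\rangle .
\end{equation}

\begin{theorem}\label{th:main}
Let Assumption \ref{as:dyn} hold. Then \eqref{eq:crit} is equivalent to each of the
following statements, each being required for all $T\le T_0$, all initial states
and all rewards satisfying Assumption \ref{as:rew}.
\begin{enumerate}[(i)]
\item The planner has an optimal control in $\cU$.
\item The single firm has exactly one optimal control in $\cU$.
\item $V(0,\cdot)$ is differentiable in the direction $B$.
\item The mean field game has an equilibrium in $\cU$, provided that $g_x$ and
$f_x+2q(s)(x-m)$ are bounded for some continuous function $q$.
\end{enumerate}
\end{theorem}

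This follows from the next two theorems, which say more.

\begin{theorem}\label{th:pos}
Let Assumptions \ref{as:dyn} and \ref{as:rew} and condition \eqref{eq:crit} hold,
and let $T\le T_0$.
\begin{enumerate}[(a)]
\item $V(t,\cdot)$ is Fr\'echet differentiable on $H$. Its gradient is Lipschitz on
bounded sets, uniformly in $t\in[0,T]$.
\item The single firm has a unique optimal control. It is given by \eqref{eq:feed},
where $Y$ is the unique continuous mild solution of the closed loop equation
\eqref{eq:lift}--\eqref{eq:feed}.
\item The planner has an optimal control in $\cU$. Let $u^*$ be any such control and
$m^*$ its mean goodwill. There are deterministic $\pi\in L^2(0,T)$ and
$\zeta\in H^1(0,T)$ such that $u^*-\pi$ is the feedback control in (b) for the
rewards $f(s,x+\zeta(s),m^*(s))$ and $g(x+\zeta(T),m^*(T))$.
\item Under the proviso in Theorem \ref{th:main}(iv), the mean field game has an
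equilibrium in $\cU$.
\end{enumerate}
\end{theorem}

The proof of (c) shows that the first best $u^*$ is the \emph{only} best response of
a firm to $m^*$ when advertising is subsidized at the rate $2\gamma_0\pi(s)$.

\begin{theorem}\label{th:neg}
Let Assumption \ref{as:dyn} hold and let \eqref{eq:crit} fail. There are $T\le T_0$,
$q\in C^\infty[0,T]$ and $c_1,c_2>0$ such that the functions
\[
f(s,x)=-q(s)x^2,\qquad g(x)=\sqrt{c_1+c_2x^2}
\]
have the following properties.
\begin{enumerate}[(a)]
\item They satisfy Assumption \ref{as:rew} for a single firm. At $\by=0$ the
function $V(0,\cdot)$ is not differentiable in the direction $B$, and there is
either no optimal control or more than one.
\item The rewards $f(s,x-m)$ and $g(x-m)$ satisfy Assumption \ref{as:rew}. For every
initial state, the planner has no optimal control in $\cU$ and the mean field game
has no equilibrium in $\cU$.
\end{enumerate}
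If $b_1\ge0$ and $b_1$ is not a.e.\ zero on $[-(d\wedge T_0),0]$, then
\eqref{eq:crit} fails, and one can take $T=T_0$ and $q\ge0$.
\end{theorem}

In the last case, with $\gamma_1>0$, the example satisfies the standing assumptions
of \cite{GMR}.

\subsection{A reduced form}

In the proofs we replace $X(s)$ and $u(s)$ by $e^{-a_0s}X(s)$ and $e^{-a_0s}u(s)$,
keeping the same letters. Put $w(s)=\gamma_0e^{(2a_0-r)s}$ and
\[
\|u\|^2=\int_0^Twu^2\,ds,\qquad Ku(s)=\int_0^sk(s-\tau)u(\tau)\,d\tau,\qquad
N(s)=\sigma\int_0^se^{-a_0\tau}dW(\tau).
\]
The operator $K$ is bounded from $L^2$ to $H^1$, hence compact from $L^2$ to
$C[0,T]$. Let $\mu=ds+\delta_T$. Set $\varphi(s,x)=e^{-rs}f(s,e^{a_0s}x)$ for $s<T$
and $\varphi(T,x)=e^{-rT}g(e^{a_0T}x)$. The single firm maximizes
\begin{equation}\label{eq:J}
J(y;u)=\E\Big[\int\varphi(s,X(s))\,\mu(ds)-\|u\|^2\Big],\qquad X=y+Ku+N,
\end{equation}
where $y(s)=y_0+\int_0^{s\wedge d}e^{-a_0\tau}y_1(-\tau)\,d\tau$. We allow any
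$y\in H^1(0,T)$ and call the value $v(y)$, so that $V(0,\by)=v(y)$. The map
$\by\mapsto y$ is linear and bounded. It sends the direction $(1,0)$ of the noise to
the constant $1$, and it sends $B$ to $k$.

For the planner define $\varphi(s,x,m)$ in the same way. For $z\in L^2(0,T)$ let
$m_z$ solve $m_z=y+Kz+a_1\int_0^\cdot m_z$. If $z=\E u$, then
\begin{equation}\label{eq:planner}
X=m_z+K(u-z)+N,\qquad \mathcal J(u)=J^z(u)-\frac{\gamma_1}{\gamma_0}\|z\|^2 .
\end{equation}
Here $J^z$ is the functional \eqref{eq:J} with $0$ in place of $y$ and with the
reward
\[
\varphi^z(s,x)=\varphi\big(s,x+m_z(s)-Kz(s),m_z(s)\big).
\]
By Young's inequality, the class of single firm rewards in Assumption \ref{as:rew}
is stable under shifts of $x$ by functions in $H^1$ and under the addition of
multiples of $x$. For the same reason it contains every $\varphi^z$.

If $b_0>0$, let $\rho\in L^2(0,T_0)$ solve $\rho=\nu+\nu*\rho$, where $\nu=-k'/b_0$.
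Then $x=x(0)+KDx$ with $Dx:=b_0^{-1}(x'+\rho*x')$, and the cost of a path becomes
\[
\cC(x)=\|Dx\|^2 .
\]
The change of variables commutes with $x\mapsto|x|$, so it preserves
\eqref{eq:crit}. We also write $\cC(\cdot,\cdot)$ for the associated bilinear form.

\subsection{Kernels that satisfy the criterion}

The first condition below is analogous to the one in Vigon's theorem on
Wiener--Hopf factors of L\'evy processes (\cite{Vi}).

\begin{proposition}\label{pr:ex}
Let $b_0>0$ and $2a_0\le r$. Then \eqref{eq:crit} holds in each of the following
cases.
\begin{enumerate}
\item $\rho$ is nonnegative, nonincreasing and convex on $(0,T_0)$.
\item $k$ agrees on $[0,T_0]$ with a completely monotone function. An example is
$k(s)=b_0(1+s)^{-\alpha}$ on $[0,d]$, with $\alpha>0$ and $d\ge T_0$.
\item $b_1(\xi)=-\frac{c\,b_0}{d}\,e^{-a_0\xi}(1+\xi/d)^2$ with $0\le c\le\frac12$.
Here $d$ and $T_0$ are arbitrary.
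\end{enumerate}
\end{proposition}

\begin{proof}
1. Write $T=T_0$. By approximation in $L^2$ we may assume that $\rho$ is smooth.
Expanding the square gives
\begin{gather*}
b_0^2\,\cC(x)=\int_0^Tw\,(x')^2+2\iint_{t<s}\Theta(t,s)x'(t)x'(s)\,dt\,ds,\\
\Theta(t,s)=w(s)\rho(s-t)+\int_0^{T-s}w(s+\xi)\rho(s+\xi-t)\rho(\xi)\,d\xi .
\end{gather*}
The functions $w$, $\rho$ and $-\rho'$ are nonnegative and nonincreasing. Hence
$\Theta$ and $\partial_t\Theta$ are nonnegative and nonincreasing in $s$. It follows
that $\Theta(t,s)=\varkappa([0,t]\times[s,T])$ for a nonnegative measure $\varkappa$
on $\{t<s\}$. This measure has density $-\partial_t\partial_s\Theta$ in the
interior, densities $-\partial_s\Theta(0,\cdot)$ and $\partial_t\Theta(\cdot,T)$ on
two edges, and an atom $\Theta(0,T)$ at the corner. By Fubini's theorem,
\[
b_0^2\,\cC(x)=\int_0^Tw\,(x')^2+\iint(x(s)-x(t))^2\,\varkappa(dt,ds),
\]
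which gives \eqref{eq:crit}.

2. The measure $b_0^{-1}(\delta_0+\rho\,ds)$ is the resolvent of the first kind of
$k$: its convolution with $k$ is $1$. For a nonzero, locally integrable, completely
monotone kernel, this resolvent is a point mass at $0$ plus a completely monotone
function (\cite[Ch.\ 5, Theorem 5.4]{GLS}). So item 1 applies.

3. By scaling take $d=1$, so that $\nu=c\omega^2$ with $\omega(s)=(1-s)^+$.
Differentiating $\rho=\nu+\nu*\rho$ twice gives $-\rho'=\nu_1+\nu*(-\rho')$ and
$\rho''=\nu_2+\nu*\rho''$, where
\[
\nu_1=c(2\omega-c\omega^2),\qquad
\nu_2=c\big(2-2c\omega-(2c-c^2)\omega^2\big)\one_{[0,1]} .
\]
All of $\nu,\nu_1,\nu_2$ are nonnegative. The Neumann series then shows that $\rho$,
$-\rho'$ and $\rho''$ are nonnegative on $(0,\infty)$.
\end{proof}

\section{Solution of the problem when the criterion holds}\label{s:pos}

\subsection{The strategy of solution through weak controls}

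A \emph{weak control} is a square integrable, progressively measurable process on
some filtered probability space for whose filtration $(\cF_s)$ the process $W$ is a
Brownian motion. Finitely many weak controls can be realized on one such space,
conditionally independently given $W$. This is the Yamada--Watanabe construction
(see \cite{Ku}). We first find optimal weak controls, and then prove a uniqueness
statement which forces them to lie in $\cU$. In this section the word ``optimal''
and the value $v$ refer to weak controls.

Constants $c,C>0$ depend only on the coefficients, on $T_0$, on
$L,\varepsilon_0,\|\ell\|_{L^1}$ and on a bound for $\|y\|_{H^1}$. They do not depend
on $T\le T_0$. The first lemma is a standard compactness argument (compare
\cite{La}) and does not use \eqref{eq:crit}.

\begin{lemma}\label{le:weak}
The planner and the single firm have optimal weak controls. An optimal control of
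the single firm satisfies, for a.e.\ $s$,
\begin{equation}\label{eq:foc}
2w(s)u(s)=\E\Big[\int_{[s,T]}k(\tau-s)\varphi_x(\tau,X(\tau))\,\mu(d\tau)
\,\Big|\,\cF_s\Big],\qquad \E u(s)^2\le C .
\end{equation}
\end{lemma}

\begin{proof}
Write $u=z+\upsilon$ with $z=\E u$, and set $U=\int_0^\cdot\upsilon$. By
\eqref{eq:planner},
\begin{gather*}
\mathcal J(u)=\E\,\Psi(U,N,m_z)-(1+\gamma_1/\gamma_0)\|z\|^2,\\
\Psi(U,N,m):=\int\varphi(s,m+KU'+N,m)\,d\mu-\|U'\|^2 .
\end{gather*}
Assumption \ref{as:rew} and Young's inequality give
\[
\Psi(U,N,m_z)-\|z\|^2\le C(1+\|N\|_\infty^2)-c(\|U'\|^2+\|z\|^2).
\]
They also give $\Psi(U,N,m)\le C(1+\|N\|_\infty^2+\|m\|_\infty^2)-c\|U'\|^2$ for all
continuous $m$. Set $\Psi=-\infty$ when $U\notin H^1$. Since $K$ is compact, $\Psi$
is upper semicontinuous on $C[0,T]^3$.

Along a maximizing sequence, $\|z_n\|$ and $\E\|\upsilon_n\|^2$ are bounded. Along a
subsequence, $z_n\rightharpoonup z$, $m_{z_n}\to m_z$ uniformly, and $(U_n,W)$
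converges in law in $C[0,T]^2$ to some $(U,W)$. The limit $U$ is centered and
$\E\|U'\|^2<\infty$. Also, $W$ is a Brownian motion for the filtration of $(U,W)$,
and $N$ is a continuous function of $W$. By Fatou's lemma, $z+U'$ is optimal.

The same argument, without centering, applies to the single firm. It also gives
$\E\|u\|^2\le C$ for optimal $u$, hence $\E\|X\|_\infty^2\le C$. The identity in
\eqref{eq:foc} is the first order condition, and the bound follows from it.
\end{proof}

\subsection{Regularity in the direction of the noise}

To an optimal control we attach the marginal value of goodwill,
\[
p:=\E\int\varphi_x(s,X(s))\,\mu(ds).
\]

\begin{lemma}\label{le:noise}
If $u^1$ and $u^2$ are optimal for $y$ and $y+\lambda$, where $\lambda$ is a
constant with $|\lambda|\le2$, then $|p^2-p^1|\le C|\lambda|$.
\end{lemma}

\begin{proof}
Passing through intermediate values, we may assume $\lambda^2<T$. Fix
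$\tau\in(0,T)$ with $\tau\ge\lambda^2$. We build a control that waits until time
$\tau$ before choosing between $u^1$ and $u^2$.

Realize $u^1,u^2$ with the same $W$. Take as new Brownian motion an independent
Brownian motion $W'$ on $[0,\tau]$ followed by the increments of $W$, and set
$\xi=\sigma\int_0^\tau e^{-a_0s}dW'$. Spend nothing on $[0,\tau]$ and then use
$u^i(\cdot-\tau)$, where $i$ is a function of $\xi$. The resulting state satisfies
\[
\hat X(s+\tau)=y(s+\tau)+\xi+Ku^i(s)+e^{-a_0\tau}N(s),\qquad 0\le s\le T-\tau .
\]
Given $\xi$, compare it with $X^\xi=y+\xi+Ku^i+N$. We have
$\int|y(s+\tau)-y(s)|\,ds\le C\tau$. Together with \eqref{eq:foc} and items 1 and 2
of Assumption \ref{as:rew}, this shows that the expected running rewards and costs
differ by at most $C\tau(1+\xi^2)$. At the final time,
\[
X^\xi(T)-\hat X(T)=\big[Ku^i(T)-Ku^i(T-\tau)\big]+(1-e^{-a_0\tau})N(T-\tau)
+\big[N(T)-N(T-\tau)\big].
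\]
The first two terms are $O(\tau)$ in $L^2(\Omega)$, since $(Ku)'=b_0u+k'*u$. The
last term is centered, has variance $O(\tau)$ and is independent of $\hat X(T)$.
By Taylor's formula the expected final rewards also differ by at most
$C\tau(1+\xi^2)$. Hence
\begin{equation}\label{eq:wait}
v(y)\ge\E\max_{i=1,2}J(y+\xi;u^i)-C\tau ,
\end{equation}
where the expectation is over $\xi$.

Since $\varphi_x$ is Lipschitz, we have
\begin{align*}
J(y+\xi;u^1)&\ge v(y)+p^1\xi-C\xi^2,\\
J(y+\xi;u^2)&\ge v(y+\lambda)+p^2(\xi-\lambda)-C(\xi-\lambda)^2,
\end{align*}
and also $v(y+\lambda)\ge v(y)+p^1\lambda-C\lambda^2$. Inserting these bounds in
\eqref{eq:wait} gives
\[
\E\big[(p^2-p^1)(\xi-\lambda)\big]^+\le C\tau .
\]
As $\xi$ is Gaussian with variance of order $\tau$ and $|\lambda|\le\sqrt\tau$, the
left side is at least $c|p^2-p^1|\sqrt\tau$. Let $\tau\downarrow\lambda^2$.
\end{proof}

\subsection{A Harnack inequality}

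For the rest of Section \ref{s:pos} we assume \eqref{eq:crit}.

\begin{lemma}\label{le:harn}
Let $\Delta\in H^1(0,T)$ be nonnegative and let $\alpha\ge0$. Suppose that
\[
\cC(\Delta,\eta)\ge-C\int\Delta\eta\,d\mu-\alpha\eta(0)
\qquad\text{for all nonnegative }\eta\in H^1(0,T).
\]
Then $\max\Delta\le C'(\Delta(0)+\alpha)$, where $C'$ depends only on $C$, $T_0$ and
the coefficients.
\end{lemma}

\begin{proof}
Fix $\tau\in(0,T)$ and let $\eta(s)=(\tau-s)^+$. For $x\in H^1$ we have
$b_0^2\,\cC(x,\eta)=\int_0^Tx'P$, where
\[
P=-(I+\rho\,*)^*\big[w\,(I+\rho\,*)\one_{[0,\tau]}\big].
\]
The convolution of an $L^2$ function with a function of bounded variation is bounded
and has derivative in $L^2$. Therefore $P=-w\one_{[0,\tau]}+Q$, with
$\|Q\|_\infty+\|Q'\|_{L^2}$ bounded uniformly in $\tau$ and $T$. Integration by
parts gives
\begin{equation}\label{eq:parts}
\begin{split}
b_0^2\,\cC(x,\eta)={}&-w(\tau)x(\tau)+(w(0)-Q(0))x(0)+\int_0^\tau(w'-Q')x\\
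&+\Big[Q(T)x(T)-\int_\tau^TQ'x\Big].
\end{split}
\end{equation}
If $x\ge0$ vanishes on $[0,\tau]$, then $|x-\eta|=x+\eta$, and \eqref{eq:crit} gives
$\cC(x,\eta)\le0$. So the measure $Q(T)\delta_T-Q'ds$ is nonpositive on $(\tau,T]$.
The bracket in \eqref{eq:parts} is thus nonpositive for \emph{every} $x\ge0$.
Take $x=\Delta$ and use the hypothesis. We obtain
\[
\Delta(\tau)\le C\big(\Delta(0)+\alpha+\|\Delta\|_{L^2(0,\tau)}\big).
\]
Gronwall's lemma, applied to $\Delta^2$, concludes the proof.
\end{proof}

\subsection{Uniqueness, regularity and feedback for a single firm}

\begin{proposition}\label{pr:stab}
The single firm has a unique optimal weak control $u$, and $u\in\cU$. Let
$\tilde\varphi$ be another reward satisfying Assumption \ref{as:rew}, with optimal
control $\tilde u$ for the same $y$. If
$|\tilde\varphi_x-\varphi_x|\le\theta\le1$, then
\begin{equation}\label{eq:stab}
\sup_{s\le T}\E|K\tilde u(s)-Ku(s)|\le C\theta .
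\end{equation}
\end{proposition}

\begin{proof}
Call \emph{problem} $(\lambda,\theta)$ the one with $y+\lambda$ in place of $y$ and
with reward $\varphi+\theta x$, where $|\lambda|,|\theta|\le1$. We describe its
controls by the adapted paths $x=\lambda+Ku$. Thus $x(0)=\lambda$, $u=Dx$, the state
is $y+x+N$ and the cost is $\cC(x)$.

\emph{Step 1: ordered optimal paths.}
Let $x^1\le x^2$ be optimal for $(\lambda_1,\theta_1)$ and $(\lambda_2,\theta_2)$,
with $\theta_1\le\theta_2$. For $\eta\in H^1$, the first order condition in the
direction $\eta-\eta(0)$ reads
\[
2\,\cC(\E x^i,\eta)=\int\eta\,\E\big[\varphi_x(s,X^i(s))+\theta_i\big]\,d\mu
-\eta(0)\,p^i .
\]
Subtract the two identities. Since $x^1\le x^2$, the function $\Delta=\E(x^2-x^1)$
satisfies $|\E\varphi_x(s,X^2)-\E\varphi_x(s,X^1)|\le C\Delta(s)$. Lemma
\ref{le:harn} therefore gives
\begin{equation}\label{eq:basic}
\max_s\E\big(x^2(s)-x^1(s)\big)\le C\big(\lambda_2-\lambda_1+|p^2-p^1|\big).
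\end{equation}

\emph{Step 2: the lattice property.}
By \eqref{eq:crit} and the parallelogram identity,
\[
\cC(x^1\vee x^2)+\cC(x^1\wedge x^2)
=\tfrac12\cC(x^1+x^2)+\tfrac12\cC(|x^1-x^2|)\le\cC(x^1)+\cC(x^2).
\]
Let $x^i$ be optimal for a reward $\varphi^i$ and the initial value $\lambda_i$.
Suppose that $\lambda_1\le\lambda_2$ and $\varphi^1_x\le\varphi^2_x$. The paths
$x^1\wedge x^2$ and $x^1\vee x^2$ are adapted, belong to $L^2(\Omega;H^1)$ and start
at $\lambda_1$ and $\lambda_2$. Since $D$ is causal, they are admissible for the
first and the second problem respectively. Using them in place of $x^1,x^2$ does not
increase the sum of the costs and does not decrease the sum of the rewards. Hence
both are optimal.

\emph{Step 3: uniqueness.}
Let $x^1,x^2$ be optimal for the same problem on the same filtered space. By Step 2,
$x^1\wedge x^2$ and $x^1\vee x^2$ are optimal. By Lemma \ref{le:noise} with
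$\lambda=0$ they have the same $p$. By \eqref{eq:basic} they coincide, so $x^1=x^2$.

Apply this to two conditionally independent copies of an optimal control. It follows
that the control is a function of $W$. Its past and the past of $W$ are jointly
independent of the future increments of $W$, so it belongs to $\cU$.
Uniqueness also turns Step 2 into a comparison principle: under the hypotheses of
that step, $x^1\le x^2$.

\emph{Step 4: stability.}
Write $x^{\lambda,\theta}$, $p(\lambda,\theta)$ and $v(\lambda,\theta)$ for the
optimal path, the marginal value and the value of problem $(\lambda,\theta)$.
By Lemma \ref{le:noise}, $p$ is Lipschitz in $\lambda$. We also have
\[
v(\lambda',\theta)\ge v(\lambda,\theta)+p(\lambda,\theta)(\lambda'-\lambda)
-C(\lambda'-\lambda)^2
\]
for all $\lambda,\lambda'$. Exchanging $\lambda$ and $\lambda'$ shows that
$\partial_\lambda v=p$.

By comparison and \eqref{eq:basic}, $\E x^{\lambda,\theta}(s)$ is Lipschitz in
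$\lambda$, uniformly in $s$ and $\theta$. The function $v(\lambda,\cdot)$ is convex,
with subgradient $\int(y+\E x^{\lambda,\theta})\,d\mu$ at $\theta$. Hence, for
$\theta\ge0$, the function
\[
\lambda\mapsto v(\lambda,\theta)-v(\lambda,-\theta)
=\int_{-\theta}^{\theta}\int(y+\E x^{\lambda,\theta'})\,d\mu\,d\theta'
\]
is $C\theta$-Lipschitz. Differentiating at $\lambda=0$ gives
$|p(0,\theta)-p(0,-\theta)|\le C\theta$. A second use of \eqref{eq:basic} yields
\[
\max_s\E\big(x^{0,\theta}(s)-x^{0,-\theta}(s)\big)\le C\theta .
\]
By comparison, both $Ku$ and $K\tilde u$ lie between $x^{0,-\theta}$ and
$x^{0,\theta}$. This proves \eqref{eq:stab}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pos}(a) and (b)]
By Proposition \ref{pr:stab} the values over weak controls and over $\cU$ agree.
Let $X^y$ be the optimal state and set
\[
\mathcal L_y(\zeta):=\E\int\varphi_x(s,X^y(s))\,\zeta(s)\,\mu(ds).
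\]
Using the optimal control for $y$ at $y+\zeta$ gives
\begin{equation}\label{eq:sub}
v(y+\zeta)\ge v(y)+\mathcal L_y(\zeta)-C\|\zeta\|_\infty^2 .
\end{equation}
Apply \eqref{eq:stab} to $\tilde\varphi(s,x)=\varphi(s,x+\zeta(s))$. For small
$\zeta\in H^1$ we get
$\sup_s\E|X^{y+\zeta}(s)-X^y(s)|\le C\|\zeta\|_\infty$. Hence
$y\mapsto\mathcal L_y\in C[0,T]^*$ is Lipschitz on balls of $H^1$. Together with
\eqref{eq:sub}, used at $y$ and at $y+\zeta$, this shows that $v$ is Fr\'echet
differentiable with derivative $\mathcal L_y$. This is (a) at $t=0$. The problem on
$[t,T]$ is a translate of a problem on $[0,T-t]$ whose constants are bounded
uniformly in $t$, so (a) follows.

Let $u$ be optimal and fix $s$. Almost surely, the continuation of $u$ given
$\cF_s$ is optimal for $(s,Y(s))$. Otherwise some control from a countable dense set
would do strictly better on an event of positive probability in $\cF_s$, and
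switching to it on that event would improve $u$. Now apply the formula for the
derivative to the problem on $[s,T]$, in the direction $k(\cdot-s)$, which
corresponds to $B$. In the original variables it turns \eqref{eq:foc} into
\eqref{eq:feed}. So the optimal state solves the closed loop equation. By (a) and
Gronwall's lemma, applied pathwise, there is no other continuous mild solution.
\end{proof}

\subsection{Return to the mean field problems}

\begin{proof}[Proof of Theorem \ref{th:pos}(c)]
We linearize in the law, as is usual in mean field control (see e.g.\ \cite{BC}).
Let $u^*$ be an optimal weak control of the planner, with mean $z^*$, and let $u$ be
any weak control, with mean $z$. Toss an independent coin at time $0$ and use $u$
with probability $\varepsilon$ and $u^*$ otherwise. By \eqref{eq:planner} this weak
control earns
\[
(1-\varepsilon)J^{z^\varepsilon}(u^*)+\varepsilon J^{z^\varepsilon}(u)
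-\frac{\gamma_1}{\gamma_0}\|z^\varepsilon\|^2,
\qquad z^\varepsilon=z^*+\varepsilon(z-z^*).
\]
Let $2\pi\in L^2(0,T)$ be the gradient at $z^*$ of
$z\mapsto J^z(u^*)-\frac{\gamma_1}{\gamma_0}\|z\|^2$, for the scalar product of
$\|\cdot\|$. The derivative at $\varepsilon=0$ is nonpositive, so
\[
J^{z^*}(u)+2\E\langle\pi,u\rangle\le J^{z^*}(u^*)+2\E\langle\pi,u^*\rangle .
\]
Complete the square in the cost. Then $u^*-\pi$ is optimal for \eqref{eq:J} with the
reward $\varphi(s,x+\zeta(s),m_{z^*}(s))$, where $\zeta=m_{z^*}-Kz^*-y+K\pi$.
By Proposition \ref{pr:stab} and part (b), $u^*$ belongs to $\cU$ and has the stated
form. In particular the planner has the same value over weak controls and over
$\cU$, so the argument applies to every optimal control in $\cU$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pos}(d)]
In the reduced variables $\varphi_x=-2q(s)(x-m)+\varphi^0(s,x,m)$, where $\varphi^0$
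is bounded and Lipschitz in $(x,m)$, $q$ is bounded, and we set $q(T)=0$. By item 3
of Assumption \ref{as:rew} and scaling, the form $\|u\|^2+\int q(Ku)^2\,d\mu$ is
positive definite. Let $K^*$ be the adjoint of the compact operator
$K:(L^2,\|\cdot\|)\to L^2(\mu)$.

For $z\in L^2(0,T)$ let $u^z\in\cU$ maximize $J^z$, and set
\[
X^z=m_z+K(u^z-z)+N,\qquad\Phi(z)=\tfrac12K^*\,\E\varphi^0(\cdot,X^z,m_z).
\]
The map $\Phi$ is continuous by \eqref{eq:stab}, and its range is relatively compact.
By Schauder's theorem it has a fixed point $z$. Taking expectations in
\eqref{eq:foc} gives $\E u^z=\Phi(z)-K^*qK(\E u^z-z)$. Hence
$(I+K^*qK)(\E u^z-z)=0$, so $\E u^z=z$ and $u^z$ is an equilibrium.
\end{proof}

\section{Nonexistence when the criterion fails}\label{s:neg}

\subsection{An auxiliary linear quadratic problem}

For $0\le t<T\le T_0$ put $k_t(s)=k(s-t)\one_{\{s\ge t\}}$ and
\[
\Gamma_t(s,s')=\int_t^{T_0}k_\tau(s)k_\tau(s')\,\frac{d\tau}{w(\tau)} .
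\]
A finite signed measure $q$ on $[t,T]$ is \emph{admissible} if the form
$\cE(u)=\|u\|^2+\int(Ku)^2\,dq$ is coercive on $L^2(t,T)$. In that case let $u_s$
represent the functional $u\mapsto Ku(s)$ for $\cE$, and set
$G(s,s')=\cE(u_s,u_{s'})$. For bounded $y$, let $Ry=y+Ku$, where $u\in L^2(t,T)$
minimizes $\|u\|^2+\int(y+Ku)^2\,dq$. We write $G_t$ and $R_t$ when $t$ varies.
The first order conditions give
\begin{equation}\label{eq:R}
\begin{gathered}
R=(I+\Gamma_tq)^{-1}=I-Gq,\qquad G(\cdot,s)=R\,\Gamma_t(\cdot,s),\\
w(\tau)u_s(\tau)=k_\tau(s)-\int G(s,\cdot)\,k_\tau\,dq .
\end{gathered}
\end{equation}
Here $\Gamma_tq$ is the operator $y\mapsto\int\Gamma_t(\cdot,s)y(s)\,q(ds)$, and
likewise for $Gq$. The functions
\[
\psi:=R1,\qquad\beta:=Rk_t
\]
are the responses of the optimal goodwill to a shock and to an impulse of advertising
at time $t$. We call $(t,T,q)$ \emph{critical} if $q$ is admissible, has a smooth
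density, and
\[
\psi(T)=0\ne\beta(T).
\]

Suppose $G(s,s)>0$. If $1+cG(s,s)>0$, the measure $q+c\delta_s$ is admissible. We
parametrize it by $\kappa=cG(s,s)/(1+cG(s,s))$, which ranges over $(-\infty,1)$. Its
response operator is
\begin{equation}\label{eq:rank}
R^\kappa y=Ry-\kappa\,\frac{G(\cdot,s)}{G(s,s)}\,(Ry)(s).
\end{equation}

\begin{lemma}\label{le:smooth}
Let $q$ be admissible with finite support, and let $G(s,s)>0$. Suppose that the
affine function $\kappa\maps\to(R^\kappa1)(T)$ has a simple zero at some
$\kappa_0<1$, and that $(R^{\kappa_0}k_t)(T)\ne0$. Then there is a critical triple
$(t,T,\tilde q)$. If $q=0$ and $\kappa_0>0$, one can take $\tilde q\ge0$.
\end{lemma}

\begin{proof}
Replace each Dirac mass in $q+c\delta_s$ by a smooth probability density
concentrated near it. The image of the unit ball under $K$ is equicontinuous. So, as
the densities concentrate, the forms $\cE$ converge in norm, and so do the
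functionals $u\mapsto\int y\,Ku\,dq$ for $y=1$ and $y=k_t$. The convergence is
uniform for $\kappa$ near $\kappa_0$. Thus admissibility, the change of sign of
$\psi(T)$ and the nonvanishing of $\beta(T)$ all persist. The intermediate value
theorem in $\kappa$ gives the result.
\end{proof}

\subsection{Construction of critical triples}

\begin{proposition}\label{pr:crit}
If \eqref{eq:crit} fails, there is a critical triple $(0,T,q)$. If $b_1\ge0$ is not
a.e.\ zero on $[-(d\wedge T_0),0]$, there is a critical triple $(0,T_0,q)$ with
$q\ge0$.
\end{proposition}

\begin{proof}
Since $w$ is an exponential, any critical triple can be translated to $t=0$, after
multiplying $q$ by a positive constant. For $t=0$ and $q=0$, Lemma \ref{le:smooth}
applies with $\kappa_0=\Gamma_0(s,s)/\Gamma_0(T,s)$ as soon as there is $s\in(0,T)$
with
\begin{equation}\label{eq:two}
\Gamma_0(T,s)>\Gamma_0(s,s)>0\qquad\text{and}\qquad k(T)\ne k(s).
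\end{equation}

\emph{Nonnegative carryover.} Here $k$ is continuous, nonnegative, nondecreasing and
not constant on $[0,T_0]$. Any $s$ with $0<k(s)<k(T_0)$ satisfies \eqref{eq:two}
with $T=T_0$.

\emph{The case $b_0=0$.} Let $d_0=\inf\{s:k(s)\ne0\}<T_0$. Let $s$ be the first time
at which $|k|$ reaches a small level $\epsilon>0$, so that $s\to d_0$ as
$\epsilon\to0$. Since $k(0)=0$, integration by parts gives
\[
2\,\partial_T\Gamma_0(T,s)\big|_{T=s}
=\frac{k(s)^2}{w(0)}+\int_0^sk(s-\tau)^2\Big(\frac1w\Big)'(\tau)\,d\tau
\ge\epsilon^2\Big(\frac1{w(0)}-C(s-d_0)\Big)>0 .
\]
There are only countably many levels at which $|k|$ is constant on an interval.
If $\epsilon$ is not one of them, \eqref{eq:two} holds for some $T$ slightly larger
than $s$.

\emph{The case $b_0>0$.} Rescaling the control, take $b_0=1$. We assume that there is
no critical triple and deduce \eqref{eq:crit}.

\emph{Step 1.} We claim that, for every admissible $q$ with finite support in
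$(t,T]$,
\begin{equation}\label{eq:sign}
\beta(T)\big(\psi(T)-\beta(T)\big)\ge0 .
\end{equation}
Let $s\downarrow t$ and put $\epsilon=(s-t)/w(t)$. Then
$\Gamma_t(s,s)=\epsilon+o(\epsilon)$, and
$\Gamma_t(s',s)=\epsilon k_t(s')+o(\epsilon)$ for each fixed $s'>t$. By
\eqref{eq:R},
\[
G(s,s)=\epsilon+o(\epsilon),\quad G(T,s)=\epsilon\beta(T)+o(\epsilon),\quad
\psi(s)\to1,\quad\beta(s)\to1 .
\]
By \eqref{eq:rank}, the affine functions $(R^\kappa1)(T)$ and $(R^\kappa k_t)(T)$
converge to $\psi(T)-\kappa\beta(T)$ and $(1-\kappa)\beta(T)$. If \eqref{eq:sign}
failed, we would have $\beta(T)\ne0$ and $\psi(T)/\beta(T)<1$. Lemma
\ref{le:smooth} would then give a critical triple.

\emph{Step 2.} Let $\Sigma=\{s_1<\dots<s_n\}\subset(t,T_0]$. The restriction of
$\Gamma_t$ to $\Sigma$ is positive definite, because $K$ maps $L^2(t,T_0)$ onto the
$H^1$ functions vanishing at $t$. Let $M$ be its inverse, and define the vectors
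$h=M\one$ and $j=Mk_t$ in $\R^n$. We claim that
\begin{equation}\label{eq:between}
j_l\text{ lies between }0\text{ and }h_l\qquad\text{for every }l .
\end{equation}
Consider the graph on $\Sigma$ whose edges are the nonzero entries of $M$. Deleting
the components that do not contain $s_l$ changes neither $h_l$ nor $j_l$, so we may
assume that the graph is connected. Take $T=s_n$ and identify measures on $\Sigma$
with diagonal matrices. Then $q$ is admissible exactly when $M+q$ is positive
definite, and on $\Sigma$ we have $G=(M+q)^{-1}$ and $R=GM$. Set
\[
\mathcal Q(\chi)=\langle j,\chi\rangle\langle h-j,\chi\rangle .
\]
Inequality \eqref{eq:sign} says that $\mathcal Q(Ge_n)\ge0$ for all admissible $q$.

Suppose $G_{ln}\ne0$. Apply \eqref{eq:rank} at $s_l$, which replaces $Ge_n$ by
$Ge_n-\kappa(G_{ln}/G_{ll})Ge_l$, and let $\kappa\to-\infty$. This gives
$\mathcal Q(Ge_l)\ge0$. Now $G_{ln}$ is a rational function of $q$, and it is not
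identically zero. To see this, take $q=0$ on a shortest path from $s_l$ to $s_n$ and
let $q\to+\infty$ elsewhere. Then $G_{ln}$ tends to the corner entry of the inverse
of an irreducible tridiagonal matrix, which is nonzero. By continuity,
$\mathcal Q(Ge_l)\ge0$ for all admissible $q$. Finally take $q_l=0$ and let
$q_i\to+\infty$ for $i\ne l$. Then $Ge_l\to e_l/M_{ll}$, so $\mathcal Q(e_l)\ge0$.
This is \eqref{eq:between}.

\emph{Step 3.} We prove by induction on $n$ that $h\ge0$ and that $M_{il}\le0$ for
$i\ne l$. The case $n=1$ is clear. For $n\ge2$, fix $\Sigma$ and let $t$ vary in
$[0,s_1)$. Since $\partial_t\Gamma_t=-k_tk_t^\top/w(t)$,
\begin{equation}\label{eq:ode}
\partial_tM=\frac{jj^\top}{w(t)},\qquad
\partial_th=\frac{\langle k_t,h\rangle}{w(t)}\,j .
\end{equation}
Let $\bar M,\bar h,\bar j$ correspond to the initial time $s_1$ and the set
$\{s_2,\dots,s_n\}$. By induction and \eqref{eq:between}, $\bar h\ge\bar j\ge0$.
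As $t\uparrow s_1$ we have $\Gamma_t(s_1,s_1)\to0$ and
$\Gamma_t(s_l,s_1)/\Gamma_t(s_1,s_1)\to k_{s_1}(s_l)$. Block inversion then gives,
for $i,l\ge2$,
\[
M_{11}\to+\infty,\qquad M_{1l}\to-\bar j_l,\qquad M_{il}\to\bar M_{il}.
\]
Hence $h_1\to+\infty$, $h_l\to\bar h_l-\bar j_l\ge0$ for $l\ge2$, and
$\langle k_t,h\rangle\to+\infty$.

Suppose that some $h_l$ is negative at some time. By \eqref{eq:between} and
\eqref{eq:ode}, $|\partial_th_l|\le C|h_l|$ on compact subsets of $[0,s_1)$, so $h_l$
stays negative. Then $j_l\le0$, so $h_l$ is nonincreasing near $s_1$. This
contradicts the limits above. Thus $h\ge j\ge0$. By \eqref{eq:ode} all entries of
$M$ are nondecreasing in $t$. The off-diagonal entries have nonpositive limits, so
they are nonpositive.

\emph{Step 4.} Take $t=0$. The least cost of a path that agrees with $x$ on
$\{0\}\cup\Sigma$ is
\[
\begin{split}
\cC_\Sigma(x)&=\big\langle M(x-x(0)\one),x-x(0)\one\big\rangle\\
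&=\sum_lh_l\big(x(s_l)-x(0)\big)^2+\sum_{i<l}(-M_{il})\big(x(s_l)-x(s_i)\big)^2 .
\end{split}
\]
By Step 3, $\cC_\Sigma(|x|)\le\cC_\Sigma(x)\le\cC(x)$. Let $\Sigma$ increase to a
dense subset of $[0,T_0]$. The least cost interpolants of $|x|$ are bounded in $H^1$
and converge weakly to $|x|$. By lower semicontinuity, $\cC(|x|)\le\cC(x)$.
\end{proof}

\subsection{From a critical triple to nonexistence}

Fix a critical triple $(0,T,q)$. In the reduced variables take
\begin{equation}\label{eq:ex}
\varphi(s,x)=-q(s)x^2\quad(s<T),\qquad\varphi(T,x)=\Lambda\sqrt{1+x^2}.
\end{equation}
In the original variables these rewards have the form stated in Theorem
\ref{th:neg}. Since $q$ is admissible they satisfy Assumption \ref{as:rew}, and so
does $\varphi(s,x-m)$ for the planner. Here $v$ is the supremum over $\cU$.

\begin{proposition}\label{pr:kink}
For $\Lambda$ large enough the following hold.
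\begin{enumerate}
\item $v(\lambda k)\ge v(0)+|\beta(T)|\,|\lambda|-C\lambda^2$ for all $\lambda\in\R$.
\item If $u\in\cU$ and $J(0;u)=v(0)$, then $\E u\ne0$ in $L^2(0,T)$.
\item $v(0)=\sup\{J(0;u):u\in\cU,\ \E u=0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof the constants do not depend on $\Lambda$.

\emph{Step 1: two deterministic estimates.}
The restriction of $q$ to $[t,T]$ is admissible for every $t$. Put
\[
\mathsf g_t=G_t(T,T),\qquad\mathsf n_t=\sigma e^{-a_0t}(R_t1)(T).
\]
The kernels $G_t$ are uniformly bounded, and $\|\Gamma_t-\Gamma_0\|_\infty\le Ct$.
By \eqref{eq:R} and the resolvent identity, $\|G_t-G_0\|_\infty\le Ct$. Since
$(R_t1)(T)=1-\int_t^TG_t(T,s)q(s)\,ds$ vanishes at $t=0$, we get
$|\mathsf n_t|\le Ct$.

Let $u^t$ represent $u\mapsto Ku(T)$ for $\cE$ on $L^2(t,T)$. It is the
$\cE$-orthogonal projection of $u^0$ onto that space. Hence
\[
\mathsf g_0-\mathsf g_t=\cE(u^0-u^t)\ge c\int_0^t(u^0)^2 .
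\]
By \eqref{eq:R}, $u^0$ is continuous and $w(0)u^0(0)=\beta(T)\ne0$. So
$\mathsf g_0-\mathsf g_t\ge ct$ on $[0,T]$. Together, the two estimates give
\begin{equation}\label{eq:I}
I_t(Z):=\mathsf n_tZ-\tfrac14(\mathsf g_0-\mathsf g_t)Z^2\le Ct-ctZ^2
\qquad\text{for all }Z\in\R .
\end{equation}

\emph{Step 2: a dual formula.}
Let $\cF_0$ be generated by an independent copy $W'$ of $W$, and enlarge the
filtration of $W$ by $\cF_0$. Conditioning on $\cF_0$ shows that this does not change
$v$. Since $\Lambda\sqrt{1+x^2}=\max_{|S|\le\Lambda}(Sx+\sqrt{\Lambda^2-S^2})$, we
have $v(y)=\sup_S\Pi(y,S)$, where
\[
\Pi(y,S)=\sup_u\E\Big[SX(T)+\sqrt{\Lambda^2-S^2}-\int_0^TqX^2\,ds-\|u\|^2\Big].
\]
Here $S$ ranges over the $\cF_T$-measurable random variables with $|S|\le\Lambda$.
The supremum is unchanged if $S$ is required to be a function of $W$ alone.

Write $S=S_0+\int_0^TZ_t\,dW(t)$ and $u=\bar u+\int_0^T\upsilon_t\,dW(t)$, where
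$S_0$ and $\bar u$ are $\cF_0$-measurable and $\upsilon_t$ takes values in
$L^2(0,T)$. The control $u$ is adapted exactly when $\upsilon_t$ vanishes on $[0,t]$
for a.e.\ $(t,\omega)$. Moreover
\[
X=y+K\bar u+\int_0^T\big(\sigma e^{-a_0t}\one_{[t,T]}+K\upsilon_t\big)\,dW(t).
\]
By It\^o's isometry, the maximization over $u$ splits into one deterministic problem
for $\bar u$ and one for each $\upsilon_t$. Each has the form
\[
\max_{\upsilon\in L^2(t,T)}\Big\{a\,(\eta+K\upsilon)(T)
-\int_t^Tq(\eta+K\upsilon)^2-\|\upsilon\|^2\Big\}
=\tfrac14\mathsf g_ta^2+a\,(R_t\eta)(T)-\mathcal M_t(\eta),
\]
where $\mathcal M_t(\eta)$ does not depend on $a$ and
$|\mathcal M_t(\eta)|\le C\|\eta\|_\infty^2$. The maximizer is unique, and for
$\eta=0$ it is $\frac a2u^t$. Using $\E S^2=\E S_0^2+\int\E Z_t^2\,dt$, we obtain
\begin{equation}\label{eq:Pi}
\begin{split}
\Pi(y,S)={}&\E\Big[\tfrac14\mathsf g_0S^2+\sqrt{\Lambda^2-S^2}\Big]
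+\int_0^T\E I_t(Z_t)\,dt\\
&+(R_0y)(T)\,\E S-\mathcal M_0(y)-c_0
\end{split}
\end{equation}
for a constant $c_0\in\R$.

\emph{Step 3: nearly optimal choices are made early.}
Let $S$ be a function of $W$ with $\Pi(0,S)\ge v(0)-\varepsilon^2$, where
$0\le\varepsilon\le1\wedge T$. Let $S^\tau$ be the same function, evaluated on the
path that has the increments of $W'$ up to time $\tau$ and those of $W$ afterwards.
Then $S^\tau$ has the same law as $S$. Its integrand vanishes before $\tau$, and
after $\tau$ it has the same law as $Z$. By \eqref{eq:Pi} and \eqref{eq:I},
\begin{equation}\label{eq:res}
\begin{split}
v(0)\ge\Pi(0,S^\tau)&=\Pi(0,S)-\int_0^\tau\E I_t(Z_t)\,dt\\
&\ge v(0)-\varepsilon^2-C\tau^2+c\int_0^\tau t\,\E Z_t^2\,dt .
\end{split}
\end{equation}
Hence $\int_{\tau/2}^\tau\E Z_t^2\,dt\le C\tau$ whenever $\tau\ge\varepsilon$.
Summing over $\tau=2^{-n}T$ gives
\[
\int_\varepsilon^T\E Z_t^2\,dt\le C_0 .
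\]
On the other hand, compare $S$ with the constant $\Lambda$ in \eqref{eq:Pi}. Since
$\mathsf g_0>0$, this gives $\E S^2\ge\Lambda^2-C(1+\Lambda)$. Fix $\Lambda$ so large
that the right side is at least $C_0+\Lambda$. Let $\bar S$ be the conditional
expectation of $S$ given $W|_{[0,\varepsilon]}$. Then $\E\bar S^2\ge\Lambda$, and
since $|\bar S|\le\Lambda$,
\begin{equation}\label{eq:early}
\E|\bar S|\ge1 .
\end{equation}

\emph{Step 4: proof of item 1.}
Let $\varepsilon>0$. By \eqref{eq:res} and \eqref{eq:early},
$\Pi(0,S^\varepsilon)\ge v(0)-C\varepsilon^2$ and $\E|S^\varepsilon_0|\ge1$.
On an event in $\cF_0$, replace $S^\varepsilon(W',W)$ by $-S^\varepsilon(W',-W)$.
This leaves $\Pi(0,S^\varepsilon)$ unchanged and reverses the sign of
$S^\varepsilon_0$ on that event. We can therefore arrange that
$|\E S^\varepsilon|\ge1$, with either sign. Use \eqref{eq:Pi} with $y=\lambda k$ and
let $\varepsilon\to0$.

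\emph{Step 5: proof of item 2.}
Let $u\in\cU$ be optimal and put $S=\varphi_x(T,X(T))$. Then $\Pi(0,S)=v(0)$, and $u$
attains the supremum that defines $\Pi(0,S)$. By Step 2,
$\E u=\frac12(\E S)\,u^0$. By \eqref{eq:early} with $\varepsilon=0$ we have
$|\E S|\ge1$, so $\E u\ne0$.

\emph{Step 6: proof of item 3.}
Let $u\in\cU$ and let $W^\tau$ denote the increments of $W$ after time $\tau$. The
controls $u_\tau=\one_{[\tau,T]}\E[u\,|\,W^\tau]$ belong to $\cU$ and converge to $u$
in $L^2$ as $\tau\to0$. Put $\xi=\operatorname{sign}W(\tau)$ and
$\hat u_\tau=\xi\,u_\tau(\xi W^\tau)$. The process $\xi W^\tau$ is independent of
$W|_{[0,\tau]}$ and has the same law as $W^\tau$. So $\hat u_\tau\in\cU$ and
$\E\hat u_\tau=0$. The rewards are even, and the noise accumulated on $[0,\tau]$
tends to $0$ in $L^2$. Hence $J(0;\hat u_\tau)-J(0;u_\tau)\to0$, and therefore
$J(0;\hat u_\tau)\to J(0;u)$.
\end{proof}

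\begin{proof}[Proof of Theorem \ref{th:neg}]
Take a critical triple from Proposition \ref{pr:crit} and the rewards \eqref{eq:ex}.
Since $V(0,\lambda B)=v(\lambda k)$, item 1 of Proposition \ref{pr:kink} shows that
$V(0,\cdot)$ is not differentiable at $0$ in the direction $B$. If $u(W)$ is optimal
at $\by=0$, so is $-u(-W)$. By item 2 these two controls have different means. This
proves (a).

For the rewards $\varphi(s,x-m)$ and any initial state, \eqref{eq:planner} gives
\[
\mathcal J(u)=J(0;u-z)-(1+\gamma_1/\gamma_0)\|z\|^2,\qquad z=\E u .
\]
If $u$ is optimal, then $u-z$ maximizes $J(0;\cdot)$ among the centered controls in
$\cU$. The same is true if $u$ is an equilibrium, because a deviation $z+\upsilon$
with $\E\upsilon=0$ earns $J(0;\upsilon)$ minus a constant. By items 2 and 3 of
Proposition \ref{pr:kink}, there is no such maximizer. This proves (b).

Finally, let $b_1\ge0$ be not a.e.\ zero on $[-(d\wedge T_0),0]$. The second part of
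Proposition \ref{pr:crit} gives (a) and (b) with $T=T_0$ and $q\ge0$. By Theorem
\ref{th:pos}, condition \eqref{eq:crit} then fails.
\end{proof}

By Lemma \ref{le:weak}, the planner still has an optimal weak control in these
examples. It cannot be implemented without randomness beyond that of $W$.

\end{document}
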